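# The Price of Convexity in Dynamic $k$-Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Dynamic $k$-Clustering, a learner repeatedly places $k$ centers in a metric space and pays the $p$-norm of the distances of at most $r$ adversarial clients. Fotakis, Piliouras and Skoulakis obtained $O(\min(k,r))$-regret by learning over a convex relaxation and rounding online. We determine how far this approach can go in each parameter. For $p=\infty$, *every* convex relaxation of dimension $N$ loses a factor $\Omega(k^{1/3}/\log^{2/3}(Nk))$ in rounding, already on a Euclidean grid. The bound is unconditional, and its exponent exceeds the $1/4$ known under complexity conjectures. The exponent $1/3$ is tight: we construct a relaxation of polynomial dimension that attains it. We also show that no relaxation of polynomial dimension improves the exponent of the factor $O(r^{1-1/p})$ achieved by the original relaxation.

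## 1 Introduction

*Clustering problems* ask for $k$ centers that serve a set of clients well. Quality is measured by the $p$-norm of the clients' distances, with $k$-median ($p=1$) and $k$-center ($p=\infty$) at the two extremes. When clients change unpredictably, the centers must be placed before the clients are seen. Fotakis, Piliouras and Skoulakis [FPS21] modeled this as follows.

**Online Learning Problem 1 (Dynamic $k$-Clustering).** A finite metric space $(V,d)$ is given. In each round $t$:

1. The learner chooses a set $F_t\subseteq V$ of $k$ centers.
2. The adversary reveals a *request* $R_t\subseteq V$ of at most $r$ clients.
3. The learner pays $C_{R_t}(F_t)=\big(\sum_{j\in R_t}d(j,F_t)^p\big)^{1/p}$.

A learner is *$\alpha$-regret* if its expected cost is at most $\alpha$ times that of the best fixed placement, plus a term sublinear in the horizon $T$.

**Convex Relaxations for Dynamic $k$-Clustering.** The $O(\min(k,r))$-regret algorithm of [FPS21] has two steps. It runs a no-regret algorithm on a convex relaxation of dimension $|V|$, and it rounds each fractional solution before the request arrives. All of the multiplicative loss occurs in rounding. Multiplicative weights over all placements has the same form and loses nothing, but has dimension $\binom{|V|}{k}$.

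**Example 1.** Take $k+1$ points at mutual distance $1$, let $p=\infty$, and request all of them. Every placement pays $1$. The relaxation of [FPS21] opens each point to extent $k/(k+1)$ and pays $1/(k+1)$. A different relaxation could simply charge $1$ for this request, so the example says nothing about the approach itself.

**Question 1.** *What is the best regret guarantee obtainable by rounding a convex relaxation of polynomial dimension?*

**Our Contribution and Techniques.** The optimal exponent of $k$ is $1/3$ for $p=\infty$, and the optimal exponent of $r$ is $1-1/p$ for every $p$.

For the lower bound in $k$ (Section 3), we split $k+1$ random points into two requests. Every placement leaves some point far from all centers, and a good relaxation must detect which request contains it. We displace each center randomly by a $1/b$ fraction of the diameter. This costs about $1/b$. It also prevents any low-dimensional space of functions from telling the two cases apart with advantage much above $b^2/k$. The two quantities balance at $b\approx k^{1/3}$.

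For the matching construction (Section 4), we represent a placement by the orthogonal projector onto a subspace associated with its centers. Distances between projectors measure the total squared displacement of the centers, each on its own local scale. This lets the relaxation suppress rare, badly displaced placements, after which second moments suffice for rounding.

For the lower bound in $r$ (Section 5), we build distributions that share their low-degree moments although each is cheap for a different family of requests.

**Remark 1.** These results concern dimension rather than running time. The lower bounds allow unlimited computation, but they limit only guarantees obtained by relaxation and rounding. The construction shows that the lower bound is tight in this model. We do not claim that it runs in polynomial time.

**Related Work.** The closest work is [FPS21], which proposes the two-step approach as a general framework. It has since been used for online clustering with moving costs [CSC23] and for sequences of $k$-median instances [HGKP26].

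The offline problem for $p=\infty$ is Stochastic $k$-Center [AGGN10], for which [CMV22] give an $O(\sqrt k)$-approximation. The reduction from Minimum Union in [FPS21], together with the Hypergraph Dense-versus-Random conjecture of [CDM17], rules out polynomial-time $k^{1/4-\varepsilon}$-regret. Integrality gaps for specific LP and SDP relaxations of Minimum Union appear in [CDM17]. Our bounds hold for all relaxations of a given dimension.

Dimension lower bounds are known for consistent convex surrogates [RA16, FFW21] and for reductions from classification to convex optimization [CMW24]. Here the relaxation may lose a large multiplicative factor. Our hard instance resembles robust set reconciliation [MM18].

The passage from low dimension to low degree follows ideas of Razborov [Raz03] and Sherstov [She11]. Hiding a union from low moments goes back to Linial and Nisan [LN90], and we interpolate at squares as in [Špa08]. The construction uses Rao's embedding [Rao99], random Fourier features [RR07], and the filtering of [CGTS99]. Our case analysis refines the split by the number of excess centers in [CMV22].

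## 2 Preliminaries and Our Results

Let $n=|V|>k$. We scale the smallest distance to $1$ and denote the diameter by $D$. Let $\mathcal F$ be the family of $k$-subsets of $V$. Logarithms are binary.

**Definition 1.** A *convex relaxation of dimension $N$* consists of a convex set $Y\subseteq\mathbb R^N$, a point $y_F\in Y$ for each $F\in\mathcal F$, and a convex function $f_R:Y\to\mathbb R$ for each request $R$, such that $f_R(y_F)\le C_R(F)$. It may depend arbitrarily on $(V,d)$, $k$, $r$ and $p$.

**Definition 2.** For $\alpha\ge1$, an *$\alpha$-rounding* is a randomized online procedure that in round $t$ receives $y_t\in Y$, outputs $F_t\in\mathcal F$, and then sees $R_t$. For all fixed input sequences it must satisfy
$$\sum_{t=1}^T\mathbb E\,C_{R_t}(F_t)\le\alpha\sum_{t=1}^T f_{R_t}(y_t)+o(T).$$

A no-regret algorithm for the losses $f_{R_t}$, followed by an $\alpha$-rounding, is $\alpha$-regret. Our main result limits $\alpha$.

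**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $p=\infty$, $r\ge k\ge2$ and $q\ge7$. Let $M$ be the least power of two with $M\ge k$, and let $V=\{1,\dots,M\}^q$ with the Euclidean metric. If a convex relaxation of dimension $N$ has an $\alpha$-rounding, then*
$$\alpha\ \ge\ c\,\frac{k^{1/3-2/q}}{\log^{2/3}(Nk)}.$$

Taking $q\ge\log k$ gives the bound in the abstract. Constant $q$ gives exponents arbitrarily close to $1/3$ with $n=k^{O(1)}$.

**Theorem 2.** *For every metric space and all $k,r,p$, there is a convex relaxation of dimension $n^{O(1)}$ with an $\alpha$-rounding for*
$$\alpha=k^{1/3}\cdot2^{O(\sqrt{\log k})}\cdot\log^{O(1)}(2nD).$$
*The rounding uses only the current $y$, and it satisfies $\mathbb E\,C_R(F)\le\alpha f_R(y)$ for every $R$.*

Thus, on the grid with $q=\lceil\log k\rceil$, the best factor is $k^{1/3\pm o(1)}$ throughout the range from a fixed polynomial in $n$ to dimension $2^{k^{o(1)}}$.

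We turn to $r$. The rounding of [CL12], as used in [FPS21], loses a factor $4$ per client. By Hölder's inequality it is a $4r^{1-1/p}$-rounding. This exponent is optimal.

**Theorem 3.** *For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $r$, there are a uniform metric on $r^{O_\varepsilon(1)}$ points and a value of $k$ with the following property. For every $p\in[1,\infty]$, if a convex relaxation of dimension at most $2^{r^\delta}$ has an $\alpha$-rounding, then $\alpha\ge r^{1-1/p-\varepsilon}$.*

Both lower bounds start from duality. Given a relaxation, let $\mathcal H$ be the space of functions $F\mapsto a+\langle g,y_F\rangle$. Its dimension is at most $N+1$.

**Lemma 1.** *Suppose the relaxation has an $\alpha$-rounding. Let $C_1,\dots,C_m$ each be a finite sum of costs $C_R$, and let $\mathrm{OPT}=\min_F\sum_jC_j(F)$. Then there are $h_1,\dots,h_m\in\mathcal H$ with $h_j\le C_j$ and $\sum_jh_j=\mathrm{OPT}/\alpha$ everywhere on $\mathcal F$.*

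All lemmas are proved in the Appendix.

## 3 An $\widetilde\Omega(k^{1/3})$ Lower Bound for Convex Relaxations

Let $V$ be the grid of Theorem 1, and put $\Delta=M\sqrt q\ge D$. Fix a power of two $b$ with $2\le b\le M$, and cut $\{1,\dots,M\}$ into $b$ equal intervals.

We define a random *step* on $V$, acting independently on each coordinate. The coordinate moves to each neighboring interval with probability $1/4$, and otherwise keeps its interval. It is then resampled uniformly within the resulting interval. A step has length at most $2\Delta/b$.

The transition matrix $P$ is symmetric. In one coordinate its nonzero eigenvalues are $\cos^2(\pi j/2b)$ for $0\le j<b$. Hence $P$ has norm at most $1-\gamma$ on mean-zero functions, where $\gamma=1/b^2$.

Split $[k+1]$ into sets $I_1,I_2$, each of size at least $k/2$. Let $a=(a_1,\dots,a_{k+1})\in V^{k+1}$. For $j=1,2$, define a distribution $\nu_j$ on $\mathcal F$ as follows. Delete $a_i$ for a uniformly random $i\in I_j$, and take an independent step from each remaining point. If points coincide, pad the set to size $k$ with the first unused points in a fixed order.

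**Lemma 2.** *Let $L=\big\lceil\log\sqrt{4(k+1)(N+1)}\,\big\rceil$. With probability at least $1/2$ over a uniform $a\in V^{k+1}$, every $h\in\mathcal H$ satisfies*
$$|\mathbb E_{\nu_1}h-\mathbb E_{\nu_2}h|\le\frac{64L^2b^2}{k}\,\|h\|_\infty .$$

The function $h$ may be chosen after $a$, which is what the next proof needs.

*Proof of Theorem 1.* Since $\alpha\ge1$, by decreasing $c$ we may assume that $k/L^2$ exceeds any given constant. Let $b$ be a power of two within a factor $2$ of $(k/L^2)^{1/3}$.

Put $\rho=Mk^{-2/q}/28\ge1$. A ball of radius $\rho\sqrt q$ contains at most $(7\rho)^q$ lattice points. Indeed, their unit cubes lie in a ball of radius $1.5\rho\sqrt q$, whose volume is at most $(1.5\rho\sqrt{2\pi e})^q$. So two uniform points are within distance $\rho\sqrt q$ with probability at most $1/(4k^2)$. By a union bound, we can fix $a$ that satisfies Lemma 2 and has all pairwise distances above $\rho\sqrt q$.

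Let $R_j=\{a_i:i\in I_j\}$ and $C_j=C_{R_j}$. No center is within $\rho\sqrt q/2$ of two of the $k+1$ points. Hence $\mathrm{OPT}\ge\Delta k^{-2/q}/56$.

Take $h_1,h_2$ from Lemma 1. Both are at most $\Delta$ and their sum is nonnegative, so $\|h_1\|_\infty\le\Delta$.

Under $\nu_2$, every point of $R_1$ has a center within $2\Delta/b$, so $h_1\le2\Delta/b$. Under $\nu_1$, likewise $h_2\le2\Delta/b$, so $h_1\ge\mathrm{OPT}/\alpha-2\Delta/b$. Lemma 2 now gives
$$\frac{k^{-2/q}}{56\,\alpha}\le\frac4b+\frac{64L^2b^2}{k}=O\big((L^2/k)^{1/3}\big).\qquad\square$$

## 4 A Convex Relaxation with Exponent $1/3$

Here and in Appendix C, $A\lesssim B$ means $A\le C\log^C(2nD)\cdot B$ for an absolute constant $C$. Matrix norms are Frobenius norms.

For $K\subseteq V$ with $k<|K|\le2k$, write $d_i=d(i,K\setminus\{i\})$ for $i\in K$, and define
$$\sigma_K(F)=\sum_{i\in K}\min\{1,\,d(i,F)/d_i\}^2 .$$
The scales $d_i$ depend on $K$. Nevertheless, one embedding captures $\sigma_K$ for all $K$ at once.

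**Lemma 3.** *There are matrices $\Pi_A$, for $A\subseteq V$, and a number $1\le\Gamma\lesssim1$ such that, for all such $K$ and all $F\in\mathcal F$,*
$$\Gamma^{-2}\sigma_K(F)\le\|\Pi_K-\Pi_F\|^2\le2\Gamma^2\sigma_K(F).$$

This yields a small space of cutoff functions.

**Lemma 4.** *There is a linear space $\mathcal W$ of functions on $\mathcal F$, containing the constants and of dimension $n^{O(1)}$, with the following property. For every such $K$ and every power of two $1\le m\le4k$, some $W\in\mathcal W$ takes values in $[0,1]$ and satisfies*
$$W\ge1/4\ \text{ wherever }\sigma_K\le3m,\qquad W\sigma_K\lesssim m\ \text{ everywhere}.$$

**The Relaxation.** The coordinates of $y_F$ are the numbers
$$W(F)\cdot\mathbf 1[d(i,F)=d(i,i')]\cdot\mathbf 1[d(j,F)=d(j,j')],$$
where $W$ ranges over a basis of $\mathcal W$ and $i,i',j,j'\in V$. Let $Y$ be the convex hull of the points $y_F$. A distribution $\mu$ on $\mathcal F$ *represents* $y$ if $\mathbb E_\mu y_F=y$. Define
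$$f_R(y)=\min\{\mathbb E_\mu C_R:\ \mu\text{ represents }y\}.$$
This is a convex relaxation of dimension $n^{O(1)}$. It has the following property.

> **(M)** For $W\in\mathcal W$, $i,j\in V$ and any function $\varphi$, all distributions representing $y$ give the same value to $\mathbb E[W(F)\,\varphi(d(i,F),d(j,F))]$.

**The Rounding.** Fix $y$ and one distribution $\mu_0$ representing it. Put $\beta_j=\mathbb E_{\mu_0}d(j,F)$.

Given radii $\rho_i\ge0$, the procedure $\mathrm{Filter}(K,\rho)$ scans $K$ by nondecreasing radius. It keeps $i$ if every point kept so far is at distance more than $2\rho_i$. Every $i\in K$ is then within $2\rho_i$ of a kept point, and distinct kept points satisfy $d(i,i')>2\max(\rho_i,\rho_{i'})$.

Let $K_0=\mathrm{Filter}(V,8\beta)$. The closed balls of radius $8\beta_i$ around its points are disjoint. Each contains a center of $F\sim\mu_0$ with probability at least $7/8$. Hence $|K_0|\le2k$.

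For weights $w\in\mathbb R_{\ge0}^V$, write $\mathrm{cost}_w(K)=\max_jw_jd(j,K)$. The next lemma chooses centers to give up, at a cost proportional to the progress made.

**Lemma 5 (Selection Lemma).** *Let $K\subseteq K_0$ have size $k+s$ with $s\ge1$. There is a random nonempty set $Z=\mathrm{Select}(K)\subseteq K$, whose law depends only on $K$ and $\mu_0$, with the following property. For every $w$ supported on $K_0$ and every $\mu$ representing $y$, the numbers $c_i=d_i\cdot\max\{w_j:d(i,j)\le d_i/4\}$ satisfy*
$$\mathbb E\max_{i\in Z}c_i\ \lesssim\ k^{1/3}\cdot\mathbb E\min\{1,|Z|/s\}\cdot\mathbb E_\mu\,\mathrm{cost}_w(F).$$

**Algorithm 1 (Rounding Scheme).**

1. Set $K\leftarrow K_0$ and $\Lambda\leftarrow2^{1+\sqrt{\log k}}$.
2. While $|K|>k$, run a *phase*:
   - Set $s_0\leftarrow|K|-k$, $K'\leftarrow K$, and $\rho_i\leftarrow0$ for all $i\in K$.
   - While $|K'|>k+s_0/\Lambda$, run an *iteration*: draw $Z=\mathrm{Select}(K')$, set $\rho_i\leftarrow d(i,K'\setminus\{i\})$ for all $i\in Z$, and then set $K'\leftarrow\mathrm{Filter}(K,\rho)$.
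   - Set $K\leftarrow K'$.
3. Output $K$, padded to $k$ points. Call this set $\widehat F$.

*Proof of Theorem 2.* Fix any $w\ge0$ and any $\mu$ representing $y$, and let $v=\mathbb E_\mu\mathrm{cost}_w(F)$. We first show that
$$\mathbb E\,\mathrm{cost}_w(\widehat F)\le\alpha v. \tag{1}$$

By (M), $w_j\beta_j\le v$ for all $j$. Move each $j$ to a point of $K_0$ within distance $16\beta_j$, keeping the largest weight at each point. This changes the cost of every set by at most $16v$. At the loss of a constant factor, we may therefore assume that $w$ is supported on $K_0$. Then $\mathrm{cost}_w(K_0)=0$.

*Progress in a phase.* Call $i\in K$ *raised* if $\rho_i>0$. In that case $\rho_i\ge d(i,K\setminus\{i\})$. By the separation in Filter, the nearest neighbor in $K$ of a raised point of $K'$ lies outside $K'$. Two raised points of $K'$ cannot share this neighbor, since their distance would be at most $\rho_i+\rho_{i'}$.

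Thus, at the start of any iteration, at most $2|K\setminus K'|\le2s_0$ points are raised. Each selection more than doubles $\rho_i$, and nonzero radii lie in $[1,D]$. So the sets $Z$ drawn before any given iteration have total size at most $2s_0(1+\log D)$. In particular the phase terminates. Since $s=|K'|-k>s_0/\Lambda$ in each iteration,
$$\sum_{\text{iterations}}\min\{1,|Z|/s\}\le1+2\Lambda(1+\log D). \tag{2}$$

*Cost of a phase.* Let $j\in K_0$, and let $i$ be its nearest point in $K$. At the end of the phase, $d(j,K')\le d(j,i)+2\rho_i$. If $\rho_i\le4d(j,i)$, this is at most $9d(j,K)$. Otherwise $w_j\rho_i\le c_i$, where $c_i$ is taken from the last iteration that selected $i$. Therefore
$$\mathrm{cost}_w(K')\le9\,\mathrm{cost}_w(K)+2\sum_{\text{iterations}}\max_{i\in Z}c_i .$$
Apply Lemma 5 in each iteration, conditionally on the past, and use (2). The last sum has expectation $\lesssim\Lambda k^{1/3}v$. There are at most $1+\sqrt{\log k}$ phases, and (1) follows.

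*All norms.* Each $C_R$ is a nonnegative mixture of functions $\mathrm{cost}_w$. This is clear for $p=1$ and $p=\infty$. For other $p$, take independent $w_j$, $j\in R$, with $\Pr[w_j\le x]=\exp(-x^{-p})$. Then $\mathrm{cost}_w(F)$ is distributed as $C_R(F)$ times a single such variable, which has finite mean.

The algorithm sees neither $w$ nor $\mu$. Averaging (1) over $w$ and minimizing over $\mu$ gives $\mathbb E\,C_R(\widehat F)\le\alpha f_R(y)$. $\square$

## 5 An $r^{1-1/p-\varepsilon}$ Lower Bound for Convex Relaxations

Fix an integer $\ell\ge\max(4,6/\varepsilon)$. Here and in Appendix D, constants may depend on $\ell$, and $r$ is large. Set
$$m=\lfloor r/\log^2r\rfloor,\quad\kappa=\lceil m^{1/\ell}\rceil,\quad q=\ell^2,\quad J=m^{\ell+3},\quad s=\lfloor J/4\rfloor .$$

The set of *labels* is $\Sigma=[J]\times[m]^q$, viewed as $J$ disjoint grids called *cells*. For $t\in[q]$, a *$t$-line* consists of the $m$ labels of one cell that agree outside coordinate $t$. Call $X\subseteq\Sigma$ *balanced* if $\big||X|-J\big|\le J/m$.

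**Lemma 6.** *There are distributions $\mu_0,\dots,\mu_q$ on subsets $X\subseteq\Sigma$ such that:*

- *they agree on all polynomials of degree at most $\kappa$ in the indicator vector of $X$;*
- *under each of them, $X$ is unbalanced with probability at most $2e^{-m/3}$;*
- *under $\mu_t$, for $t\ge1$, the expected number of $t$-lines meeting $X$ is $O(Jm^{3/\ell-1})$.*

Let $V$ be the uniform metric on $n=|\Sigma|$ points, and let $k=n-s$. Given a labeling $\lambda:V\to\Sigma$, let $M_t(F)$ be the number of $t$-lines meeting $\lambda(V\setminus F)$. A random labeling transfers Lemma 6 from polynomials to $\mathcal H$.

**Lemma 7.** *If $N\le2^{\kappa/2}$, there are a labeling that uses each label at most $\log n$ times and distributions $\nu_0,\dots,\nu_q$ on $\mathcal F$ such that, for all $t\in[q]$ and $h\in\mathcal H$,*
$$\mathbb E_{\nu_t}M_t=O(s\,m^{3/\ell-1}),\qquad|\mathbb E_{\nu_t}h-\mathbb E_{\nu_0}h|\le\|h\|_\infty/m .$$

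*Proof of Theorem 3.* Take $\delta=1/(2\ell)$, so that Lemma 7 applies. The nonempty preimages of lines are valid requests, because $m\log n\le r$. Let $C_t$ be the sum of the costs of the preimages of $t$-lines. These requests partition $V$, so Hölder's inequality gives
$$M_t\le C_t\le s^{1/p}M_t^{1-1/p}\le s .$$

For any $F$, the set $\lambda(V\setminus F)$ has between $s/\log n$ and $s$ labels. By the Loomis–Whitney inequality, $a$ labels in one cell meet at least $a^{1-1/q}\ge as^{-1/q}$ lines. Hence
$$\mathrm{OPT}\ge s^{1-1/q}/\log n\ge s\,m^{-2/\ell}/\log n .$$

Take $h_1,\dots,h_q$ from Lemma 1. They are at most $s$ and have nonnegative sum, so $\|h_t\|_\infty\le qs$. By Lemma 7 and Jensen's inequality,
$$\frac{\mathrm{OPT}}\alpha=\sum_t\mathbb E_{\nu_0}h_t\le\sum_t\mathbb E_{\nu_t}C_t+\frac{q^2s}m=O\big(s\,m^{-(1-3/\ell)(1-1/p)}\big).$$
Thus $\alpha=\Omega(m^{1-1/p-5/\ell}/\log m)$. Since $5/\ell<\varepsilon$, this exceeds $r^{1-1/p-\varepsilon}$ for large $r$. $\square$

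## 6 Conclusion

With a convex relaxation of polynomial dimension, the exponent of $k$ in the guarantee of [FPS21] can be lowered from $1$ to $1/3$ and no further. The exponent $1-1/p$ of $r$ cannot be lowered at all. In particular, a guarantee matching the conditional hardness exponent $1/4$ cannot come from rounding one fixed relaxation of polynomial dimension. Our lower bounds do not cover learners that rebuild their relaxation from past requests. The optimal exponent of $k$ for convex relaxations at a fixed $1<p<\infty$ is not determined here.

# Appendix

## A Proof of Lemma 1

List, with multiplicity, all requests occurring in $C_1,\dots,C_m$. Feed the rounding a constant $y\in Y$ and independent uniform requests from this list. Since $F_t$ is independent of $R_t$, letting $T\to\infty$ gives $\mathrm{OPT}\le\alpha\sum_Rf_R(y)$, where the sum is over the list.

Consider the linear program that minimizes $\sum_j\mathbb E_{\mu_j}C_j$ over distributions $\mu_1,\dots,\mu_m$ on $\mathcal F$ and a free vector $y$, subject to $\mathbb E_{\mu_j}y_F=y$ for all $j$. It is feasible. By Jensen's inequality and the previous paragraph, its value is at least $\mathrm{OPT}/\alpha$.

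The dual maximizes $\sum_ja_j$ subject to $\sum_jg_j=0$ and $a_j+\langle g_j,y_F\rangle\le C_j(F)$ for all $j$ and $F$. Take an optimal dual solution, decrease $a_1$ until $\sum_ja_j=\mathrm{OPT}/\alpha$, and set $h_j(F)=a_j+\langle g_j,y_F\rangle$. $\square$

## B Omitted Proof of Section 3

### Proof of Lemma 2

The padding rule lets us regard each $h\in\mathcal H$ as a symmetric function on $V^k$, with the uniform measure. Its Hoeffding decomposition is
$$h(v_1,\dots,v_k)=\sum_{U\subseteq[k]}\phi_{|U|}(v_U),\qquad\|h\|_2^2=\sum_l\binom kl\|\phi_l\|_2^2,$$
where $\phi_l$ is symmetric and has mean zero in each argument.

For $U\subsetneq[k+1]$ put $c_U=(P^{\otimes|U|}\phi_{|U|})(a_U)$, and put $c_{[k+1]}=0$. As functions of $a$, the $c_U$ are orthogonal, and $\mathbb E_ac_U^2\le(1-\gamma)^{2|U|}\|\phi_{|U|}\|_2^2$.

Let $g(Z)=\sum_{U\subseteq Z}c_U$. For $Z\subsetneq[k+1]$, this is the expectation of $h$ on one step from each $a_i$, $i\in Z$, together with $k-|Z|$ independent uniform points. Thus $|g(Z)|\le\|h\|_\infty$ for every proper subset $Z$. Write $g_0=g([k+1])$ for the remaining value.

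For $j=1,2$, define the polynomial
$$G_j(w)=\sum_Uc_U(1+\gamma w)^{|U\cap I_j|}=\sum_l\theta_{j,l}w^l .$$
For complex $w$ with $|w|=1$, orthogonality gives
$$\mathbb E_a|G_j(w)|^2\le\sum_{l\le k}\binom{k+1}l(1-\gamma^2)^{2l}\|\phi_l\|_2^2\le(k+1)\|h\|_2^2 .$$
Integrating over the circle yields $\mathbb E_a\sum_l\theta_{j,l}^2\le(k+1)\|h\|_2^2$.

Sum $\sum_l\theta_{j,l}^2$ over $j=1,2$ and over an orthonormal basis of $\mathcal H$. With probability at least $1/2$ over $a$, the total is at most $B^2:=4(k+1)(N+1)$. Fix such an $a$, and any $h\in\mathcal H$ with $\|h\|_\infty\le1$. The coefficients are linear in $h$, so Cauchy–Schwarz gives $|\theta_{j,l}|\le B$ for all $j,l$.

For $w\in[-1/2,0]$ we have $G_j(w)=\mathbb E\,g(Z)$, where $Z$ is obtained from $[k+1]$ by deleting each element of $I_j$ independently with probability $-\gamma w$. So $|G_j|\le1+|g_0|$ on this interval. Truncating $G_j$ at degree $L$ changes it there by at most $B2^{-L}\le1$.

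Markov's polynomial inequality states that a polynomial $Q$ of degree at most $L$ satisfies $|Q'|\le(2L^2/\tau)\max|Q|$ on an interval of length $\tau$. With $\tau=1/2$, it gives $|\theta_{j,1}|\le4L^2(2+|g_0|)$. On the other hand,
$$\mathbb E_{\nu_j}h=\sum_Uc_U\Big(1-\frac{|U\cap I_j|}{|I_j|}\Big)=g_0-\frac{\theta_{j,1}}{\gamma|I_j|}.$$
Hence $|\mathbb E_{\nu_j}h-g_0|\le\eta(2+|g_0|)$, where $\eta=8L^2b^2/k$.

If $\eta\le1/4$, then $|\mathbb E_{\nu_j}h|\le1$ forces $|g_0|\le2$, and so $|\mathbb E_{\nu_1}h-\mathbb E_{\nu_2}h|\le8\eta$. If $\eta>1/4$, this bound is trivial. $\square$

## C Omitted Proofs of Section 4

### C.1 Proof of Lemma 3

We use padded decompositions [Bar96, CKR01]. For every $\tau>0$ there is a random partition of $V$ into parts of diameter at most $\tau$ such that, for each $v$, the part $Q(v)$ containing $v$ satisfies $d(v,V\setminus Q(v))=\Omega(\tau/\log n)$ with probability at least $1/2$.

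Take one such partition for each power of two $\tau\in[1/2,D)$. For each scale, consider the space of maps from partitions to $\mathbb R^{2^V}$, with the expected dot product as inner product. We work in the direct sum of these spaces.

Let $X_v$ equal $d(v,V\setminus Q(v))\,\mathbf e_{Q(v)}$ at every scale. For $\rho\in[1,D]$, let $e_{v,\rho}$ equal $\mathbf e_{Q(v)}$ at the scale $\tau\in[\rho/2,\rho)$, and zero at the others. It is a unit vector.

Each scale contributes at most $2d(u,v)^2$ to $\|X_u-X_v\|^2$. After multiplying all $X_v$ by a common factor $O(\log n)$, we therefore have, for some $1\le\Gamma\lesssim1$:

- $\|X_u-X_v\|\le\Gamma d(u,v)$ and $\langle e_{v,\rho},X_v\rangle\ge\rho$;
- if $d(u,v)\ge\rho$, then $e_{v,\rho}$ is orthogonal to $X_u$ and to every $e_{u,\rho'}$.

Taking $\rho=1$ shows that the $X_v$ are linearly independent. Let $\Pi_A$ be the orthogonal projector onto $\mathrm{span}\{X_v:v\in A\}$, and put
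$$\delta=\|(I-\Pi_F)\Pi_K\|^2=\mathrm{tr}\big((I-\Pi_F)\Pi_K\big).$$
Then $\delta\ge|K|-k$ and $\|\Pi_K-\Pi_F\|^2=2\delta-(|K|-k)\in[\delta,2\delta]$. It remains to compare $\delta$ with $\sigma_K(F)$.

*Lower bound.* For $i\in K\setminus F$, let $\rho_i=\min(d_i,d(i,F))$ and $u_i=e_{i,\rho_i}$. These vectors are orthonormal and lie in the kernel of $\Pi_F$, so $\delta\ge\sum_i\|\Pi_Ku_i\|^2$. If $i'$ is the nearest neighbor of $i$ in $K$, then
$$\|\Pi_Ku_i\|\ge\frac{\langle u_i,X_i-X_{i'}\rangle}{\|X_i-X_{i'}\|}\ge\frac{\rho_i}{\Gamma d_i}.$$
Thus $\delta\ge\sigma_K(F)/\Gamma^2$.

*Upper bound.* Let $K_1=\{i\in K:d(i,F)<d_i\}$. Since $\Pi_K-\Pi_{K_1}$ is a projector of rank $|K\setminus K_1|$,
$$\delta\le|K\setminus K_1|+\|(I-\Pi_F)\Pi_{K_1}\|^2 .$$
Now take the orthonormal vectors $u_i=e_{i,d_i}$, and let $S=\sum_{i\in K_1}X_iu_i^\top/\langle u_i,X_i\rangle$. We have $SX_i=X_i$ for $i\in K_1$, so $S\Pi_{K_1}=\Pi_{K_1}$. Therefore
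$$\|(I-\Pi_F)\Pi_{K_1}\|^2\le\|(I-\Pi_F)S\|^2=\sum_{i\in K_1}\frac{\|(I-\Pi_F)X_i\|^2}{\langle u_i,X_i\rangle^2}\le\Gamma^2\sum_{i\in K_1}\frac{d(i,F)^2}{d_i^2}.$$
Thus $\delta\le\Gamma^2\sigma_K(F)$. $\square$

### C.2 Proof of Lemma 4

Fix $m$ and put $\lambda=1/(6\Gamma^2m)$. Draw matrices $G_1,\dots,G_M$ with independent standard Gaussian entries, and set
$$W_K(F)=\Big|\frac1M\sum_{a=1}^M\exp\big(\mathrm i\sqrt\lambda\,\langle G_a,\Pi_K-\Pi_F\rangle\big)\Big|^2\in[0,1].$$
Each summand has mean $\exp(-\lambda\|\Pi_K-\Pi_F\|^2/2)$. Apply Hoeffding's inequality and a union bound over the at most $4^n$ pairs $(K,F)$. For some $M=O(nk^2)$, one choice of the matrices gives, for all pairs,
$$\big|W_K(F)-\exp(-\lambda\|\Pi_K-\Pi_F\|^2)\big|\le1/(10k).$$

By Lemma 3, $\sigma_K\le3m$ implies $W_K\ge e^{-1}-1/10>1/4$. Since $\sigma_K\le2k$, we also have
$$W_K\sigma_K\le\sigma_Ke^{-\lambda\sigma_K/\Gamma^2}+1\le6\Gamma^4m+1 .$$

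Every $W_K$ is a linear combination of the sines and cosines of $\sqrt\lambda\langle G_a-G_{a'},\Pi_F\rangle$. These $2M^2$ functions of $F$ do not depend on $K$, and they include the constant $1$. Let $\mathcal W$ be their span over all values of $m$. $\square$

### C.3 Proof of Lemma 5

**Step 1: a vector for which every placement pays.** Call $i\in K$ *crowded* if another point of $K_0$ lies within $d_i/4$ of it. Define
$$x_i(F)=\begin{cases}\mathbf 1[d(i,F)\ge d_i/2]&\text{if $i$ is crowded},\\ \min\{1,2d(i,F)/d_i\}&\text{otherwise}.\end{cases}$$
If $i$ is not crowded, then $c_i=w_id_i$. If $i$ is crowded and $x_i=1$, then every point within $d_i/4$ of $i$ is at distance at least $d_i/4$ from $F$. Together these give
$$\max_ic_ix_i(F)\le4\,\mathrm{cost}_w(F). \tag{3}$$

The $k+s$ open balls of radius $d_i/2$ around the points of $K$ are disjoint, and $x_i=1$ exactly when the $i$-th ball contains no center. The number of empty balls is at least $s$ plus the number of balls with two or more centers.

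Let $i$ be crowded, with a point $j\in K_0$ at distance $0<t\le d_i/4$. Since $t>16\max(\beta_i,\beta_j)$, with $\mu_0$-probability at least $3/4$ both $d(i,F)$ and $d(j,F)$ are below $t/2$. The $i$-th ball then contains two centers.

By Markov's inequality, with probability at least $1/2$ this happens for at least half of the crowded points. On that event there are at most $2\|x\|^2$ crowded points, and so $\sigma_K\le3\|x\|^2$.

We always have $s\le\|x\|^2\le2k$ and $\|x\|^2\le4\sigma_K$. Hence, for some power of two $m\in[s,4k]$, the event that $m/2<\|x\|^2\le m$ and $\sigma_K\le3m$ has $\mu_0$-probability $\gtrsim1$. The corresponding function $W$ of Lemma 4 satisfies
$$\mathbb EW\gtrsim1,\qquad\mathbb E[W\|x\|^2]\gtrsim m,\qquad W\|x\|^2\lesssim m\ \text{ everywhere}. \tag{4}$$
By (M), the expectation of $W$ times any function of two coordinates of $x$ is the same under $\mu_0$ and $\mu$. We omit the subscript for such expectations.

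**Step 2: reduction to hitting probabilities.** We will construct a random set $Z$, a number $\epsilon\in(0,1]$, and a set $X=X(F)\subseteq\{i:x_i\ge\epsilon\}$. Write
$$\pi=\mathbb E\min\{1,|Z|/s\},\qquad q_A=\Pr_\mu[X\cap A\ne\emptyset].$$
We will have $\pi>0$ and
$$\Pr[Z\cap A\ne\emptyset]\lesssim\epsilon k^{1/3}\,\pi\,q_A\qquad\text{for all }A\subseteq K. \tag{5}$$

This suffices. Integrating (5) over the sets $A=\{i:c_i>t\}$, $t\ge0$, and using (3), gives the inequality of the lemma. Conditioning on $Z\ne\emptyset$ multiplies both sides of that inequality by the same factor.

**Step 3: the case $m\le k^{1/3}$.** Let $\epsilon=1$ and $X=\{i:x_i=1\}$. Draw $F\sim\mu_0$. Set $Z=X(F)$ with probability $W(F)$, and $Z=\emptyset$ otherwise. Then $\pi=\mathbb EW\gtrsim1$, and by (4),
$$\Pr[Z\cap A\ne\emptyset]\le\mathbb E[W|X\cap A|]\lesssim m\,q_A .$$
This gives (5).

**Step 4: bucketing for larger $m$.** We have $\|x\|^2\le\sum_\epsilon4\epsilon^2|\{i:x_i\ge\epsilon\}|$, where $\epsilon$ ranges over $1,\frac12,\frac14,\dots$. Multiply by $W$, take expectations, and group the indices by the dyadic size $z$ of $\mathbb E[W\mathbf 1[x_i\ge\epsilon]]$.

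Terms with $\epsilon<\zeta$ or $z<\zeta$ contribute $O(k\zeta)$ in total. So they can be discarded for some $\zeta\gtrsim1/k$, leaving $\lesssim1$ groups. By (4), there are $\epsilon$, $z$ and $I\subseteq K$ such that $X=\{i\in I:x_i\ge\epsilon\}$ satisfies
$$z\le\mathbb E[W\mathbf 1[i\in X]]\le2z\quad(i\in I),\qquad\epsilon^2z|I|\gtrsim m .$$
Consequently,
$$|I|\gtrsim s,\qquad W|X|\lesssim z|I|,\qquad\frac1z\lesssim\frac{\epsilon^2k}m,\qquad\frac{s^2}{z|I|}\lesssim\epsilon^2m. \tag{6}$$

If $m\ge k^{2/3}$, take $Z=I$. Then $\pi\gtrsim1$, and $q_A\ge z\gtrsim1/(\epsilon k^{1/3})$ whenever $A$ meets $I$. This gives (5).

**Step 5: the case $k^{1/3}<m<k^{2/3}$.** For $i,j\in I$, put $z_{ij}=\mathbb E[W\mathbf 1[i,j\in X]]\le2z$. Let $\pi_i$ be $1/s$ times the sum of the $\min(s,|I|)$ largest numbers among $z_{ij}/(2z)$, $j\in I$. Let $\bar\pi>0$ be the average of the $\pi_i$.

*Suppose that $\bar\pi\ge1/(\epsilon k^{1/3})$.* Choose $i\in I$ and $\theta\in(0,1]$ uniformly, and let $Z=\{j\in I:z_{ij}\ge2z\theta\}$. Then $\pi=\bar\pi$. By (6),
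$$\Pr[Z\cap A\ne\emptyset]=\frac1{2z|I|}\sum_{i\in I}\max_{j\in A\cap I}z_{ij}\le\frac{\mathbb E_\mu\big[W|X|\,\mathbf 1[X\cap A\ne\emptyset]\big]}{2z|I|}\lesssim q_A .$$
This gives (5).

*Suppose that $\bar\pi<1/(\epsilon k^{1/3})$.* The set $I'=\{i\in I:\pi_i\le2\bar\pi\}$ contains at least half of $I$. Let $Z$ be a uniform subset of $I'$ of size $\min(s,|I'|)$, so that $\pi\gtrsim1$. It suffices to check (5) for nonempty $A\subseteq I'$.

For $i\in A$ we have $\sum_{j\in A}z_{ij}\le4z\bar\pi\max(s,|A|)$. Since $W\le1$, Cauchy–Schwarz under $\mu$ gives
$$(z|A|)^2\le\big(\mathbb E[W|X\cap A|]\big)^2\le q_A\sum_{i,j\in A}z_{ij}.$$
Therefore $q_A\ge\frac z{4\bar\pi}\min\{1,|A|/s\}$. On the other hand, $\Pr[Z\cap A\ne\emptyset]\le\min\{1,2s|A|/|I|\}$. By (6),
$$\frac{\Pr[Z\cap A\ne\emptyset]}{q_A}\le4\bar\pi\max\Big\{\frac1z,\frac{2s^2}{z|I|}\Big\}\lesssim\bar\pi\epsilon^2\max\{k/m,\,m\}\le\epsilon k^{1/3}.$$
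This gives (5). In every case the law of $Z$ depends only on $K$ and $\mu_0$. $\square$

## D Omitted Proofs of Section 5

### D.1 Proof of Lemma 6

**One coordinate.** Put $B=\lfloor m/(2\kappa^2)\rfloor$ and $L=\lfloor B/\kappa\rfloor=\Theta(m^{1-3/\ell})$, and let $\eta=(L-1)/B\le1/\kappa$. The nodes $L+Bi^2$, for $0\le i\le\kappa$, lie in $[L,m]$. For every polynomial $Q$ of degree at most $\kappa$, Lagrange interpolation gives
$$Q(1)=\sum_{i=0}^\kappa c_iQ(L+Bi^2),\qquad c_i=\prod_{j\ne i}\frac{-\eta-j^2}{i^2-j^2}.$$
Here $c_0>0$. For $i\ge1$, the identity $\prod_{j\ne i}|i^2-j^2|=(\kappa-i)!(\kappa+i)!/2$ gives
$$|c_i|\le\frac{2\eta}{i^2}\cdot\frac{(\kappa!)^2}{(\kappa-i)!(\kappa+i)!}\prod_{j\ge1}\Big(1+\frac\eta{j^2}\Big)=O(\eta/i^2).$$

Move the negative terms to the left side and normalize. We obtain distributions $\omega,\omega'$ on $[m]$ with equal moments up to order $\kappa$, such that $\omega(1)=1-O(1/\kappa)$ and $\omega'$ is supported on $[L,m]$.

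**Profiles.** Call a coordinate of $u\in[m]^q$ *long* if it exceeds $1$. Let $\tau_0$ be $\omega^{\otimes q}$ conditioned on having at most $\ell$ long coordinates.

To sample from $\tau_t$, draw $u\sim\tau_0$. If fewer than $\ell$ coordinates other than $t$ are long, resample $u_t$ from $\omega'$. In that situation, the law of $u_t$ given the other coordinates was exactly $\omega$. So $\tau_t$ and $\tau_0$ agree on functions that are polynomials of degree at most $\kappa$ in $u_t$.

Resampling is skipped with probability $O(\kappa^{-\ell})=O(1/m)$. Hence $\mathbb E_{\tau_t}[1/u_t]=O(1/L)$. Every profile still has at most $\ell$ long coordinates.

**Sets.** To sample $X\sim\mu_t$, treat the cells independently. In each cell draw $u\sim\tau_t$. With probability $1/\prod_ju_j$, add to $X$ a product $U_1\times\dots\times U_q$ of independent uniform subsets of $[m]$ with $|U_j|=u_j$. Otherwise leave the cell empty.

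Let $A$ be a nonempty set of at most $\kappa$ labels in one cell, with $a_j$ distinct $j$-th coordinates. Then
$$\Pr[A\subseteq X]=\mathbb E_{\tau_t}\prod_j\frac{(u_j-1)\cdots(u_j-a_j+1)}{m(m-1)\cdots(m-a_j+1)}.$$
The integrand has degree less than $\kappa$ in $u_t$, so the probability is the same as under $\mu_0$. Independence of the cells gives the first claim.

Each cell contributes one label in expectation and at most $m^\ell$ labels. The Chernoff bound makes $X$ unbalanced with probability at most $2\exp(-J/(3m^{\ell+2}))=2e^{-m/3}$. Finally, the expected number of $t$-lines meeting $X$ is $J\,\mathbb E_{\tau_t}[1/u_t]=O(J/L)$. $\square$

### D.2 Proof of Lemma 7

Choose the labels $\lambda(v)$ independently and uniformly. With probability $1-o(1)$, no label is used more than $\log n$ times.

**The distributions.** Put $\bar\pi=(1+1/m)J/(2n)$. For any $X\subseteq\Sigma$, define a function on labels by
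$$\pi_X=\bar\pi+\tfrac12\big(\mathbf 1_X-|X|/n\big).$$
Its mean is $\bar\pi$. If $X$ is balanced, then $0\le\pi_X\le2/3$, and $\pi_X\le J/(mn)$ outside $X$.

For balanced $X$, let $S_X$ contain each $v\in V$ independently with probability $\pi_X(\lambda(v))$. Turn any $S\subseteq V$ into a placement by truncating or padding it to $s$ points in a fixed order and taking the complement. Let $\mu_t'$ be $\mu_t$ conditioned on $X$ being balanced. Let $\nu_t$ be the law of the placement obtained from $S_X$ when $X\sim\mu_t'$.

**The first bound.** Averaged over $\lambda$, the size $|S_X|$ is binomial with mean at least $J/2$. So $\Pr[|S_X|<s]\le e^{-J/16}$. By Markov's inequality, for a $1-o(1)$ fraction of labelings, padding has probability at most $1/m$ under every $\nu_t$.

The expected number of points of $S_X$ with labels outside $X$ is at most $J/m$. Together with Lemma 6, this gives $\mathbb E_{\nu_t}M_t=O(sm^{3/\ell-1})$.

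**The second bound.** Regard $h\in\mathcal H$ as a function of $S\subseteq V$. This extension does not depend on $\lambda$. Expand it in the orthonormal Fourier basis of the $\bar\pi$-biased product measure. For balanced $X$,
$$\mathbb E\,h(S_X)=\sum_{U\subseteq V}\hat h(U)\prod_{v\in U}\xi_X(\lambda(v)),\qquad\xi_X=\frac{\pi_X-\bar\pi}{\sqrt{\bar\pi(1-\bar\pi)}}.$$
Split this sum as $g^{\le}(X)+g^{>}(X)$, according to whether $|U|\le\kappa$.

At a uniform label, $\xi_X$ has mean zero. Its variance is at most $2/3$, because $\mathbb E\pi_X^2\le\frac23\bar\pi$. Hence
$$\mathbb E_\lambda\,g^>(X)^2\le(2/3)^\kappa\|h\|_2^2 .$$
Average over $X\sim\mu_t'$, and sum over $t$ and over an orthonormal basis of $\mathcal H$. By Markov's inequality and Cauchy–Schwarz, for at least half of the labelings, all $h\in\mathcal H$ and all $t$ satisfy
$$|\mathbb E_{\mu_t'}g^>|\le\sqrt{2(q+1)(N+1)(2/3)^\kappa}\;\|h\|_\infty .$$
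Since $N\le2^{\kappa/2}$ and $2\sqrt2/3<1$, this is $o(1/m)\|h\|_\infty$.

The formula for $g^\le$ defines a polynomial of degree at most $\kappa$ in $\mathbf 1_X$ for all $X$, balanced or not. By Lemma 6, its expectation is the same under every $\mu_t$. Since $|\xi_X|\le n$, we have $|g^\le|\le n^{3\kappa}\|h\|_\infty$. Passing from $\mu_t$ to $\mu_t'$ therefore changes its expectation by at most $4e^{-m/3}n^{3\kappa}\|h\|_\infty=o(1/m)\|h\|_\infty$.

Some labeling satisfies all three requirements above, and it has the stated properties. $\square$
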